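# Restarted domain decomposition and its application to perfect plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schwarz alternating method for a time step of elastoplasticity converges linearly if the material hardens. We restart the method by accepting the result of a sweep as the new plastic history. Consider a clamped body in two or three dimensions under a uniformly safe load, and let the plastic strains overlap as the displacements do. The restarted method then converges linearly to a state that satisfies equilibrium and the yield condition. The contraction number is independent of the shape-regular mesh and of the convex yield law, so perfect plasticity is included. The limit is not claimed to solve the original time step. Nevertheless, one sweep per step approximates the stresses of the quasi-static evolution with error $O(\Delta t^{1/2})$ if the load has a square integrable rate. Examples show that neither the overlap nor the restart can be omitted.

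*Mathematics Subject Classification.* 65N55, 65K15, 74C05.

*Key words and phrases.* Domain decomposition, perfect plasticity, linear regularity, Korn inequality, sweeping process.

## 1. Introduction

Carstensen [C] extended Lions's analysis [L] of the Schwarz alternating method to functionals whose non-smooth variables are decomposed without overlap. For one time step of elastoplasticity, he obtained contraction numbers independent of the mesh. The required uniform convexity comes from hardening, and perfect plasticity is left out.

Later work admits overlap in the non-smooth variables [BK], gives sublinear rates without uniform convexity [P1], and treats nearly semicoercive differentiable energies [LP]. Park [P2] has recently characterized the energy contraction factor exactly. He shows that contraction uniformly in the right-hand side forces strong convexity modulo the kernel of the energy.

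All these results concern a fixed functional. In plasticity, the functional contains the *history*, that is, the plastic strain and hardening variables of the previous step. We ask: **what happens if the history is updated before the iteration has converged?** Any time-stepping code with a fixed number of sweeps does this. Updates inside the equilibrium iteration are also known in engineering, where they are discouraged because they can cause spurious unloading [Cr, Ch. 6].

We prove that such restarts remove the need for hardening, provided the plastic strains overlap and the load is safe. The distance to the equilibrated admissible stresses contracts by a factor independent of the mesh and the yield law (Theorem 2.2). Moreover, one sweep per time step satisfies the classical square-root error bound of the backward Euler scheme, up to a fixed factor (Theorem 4.1).

The main step is Theorem 2.1: a stress field that is nearly equilibrated and admissible on each subdomain is proportionally close to one that is so globally. This property is called bounded linear regularity, and its use for cyclic projections is classical [BB]. The usual interior-point criterion does not apply, since a pointwise yield condition typically has empty interior in $L^2$. In three dimensions we use instead a Korn inequality on plane sections (Lemma 3.1), which we have not found in the literature.

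Section 2 states the hypotheses and the first two theorems, and §3 proves them. The evolution is treated in §4. The examples in §5 show that overlap and restarts are both needed.

## 2. General result

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\epsilon(u)$ be the symmetric gradient. Generalized stresses $\Sigma=(\sigma,\alpha)$ take values in $\mathbb E:=\mathbb R^{d\times d}_{sym}\times\mathbb R^m$, $m\ge0$. We identify a matrix $\sigma$ with $(\sigma,0)$ and denote the Euclidean product by a dot.

The constant compliance $\mathbb A$ is symmetric and positive definite, and is extended by the identity on $\mathbb R^m$. Set $\mathbb C:=\mathbb A^{-1}$ and
$$\langle\Sigma,S\rangle:=\int_\Omega\mathbb A\Sigma\cdot S\,dx,\qquad \|\Sigma\|^2:=\langle\Sigma,\Sigma\rangle,\qquad \kappa:=(|\mathbb A|\,|\Omega|)^{1/2}.$$
Distances between fields refer to $\|\cdot\|$, while $\|\cdot\|_r$ is the $L^r$ norm.

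The yield law is a measurable family of closed convex sets $Z(x)\subseteq\mathbb E$. We write $\varphi^*$ for the support function of $Z(x)$ and $\pi$ for the Euclidean projection onto it. Two cases are treated together.

* *Continuous case:* $V:=H^1_0(\Omega)^d$ and $Y:=L^2(\Omega;\mathbb E)$.
* *Discrete case:* $V$ and $Y$ are their subspaces of piecewise affine and piecewise constant functions, respectively, on a shape-regular conforming triangulation of $\Omega$. The sets $Z(x)$ are constant on each element.

The load is $v\mapsto\int_\Omega\tau\cdot\epsilon(v)\,dx$ for a bounded matrix field $\tau\in Y$. We assume that it is *safe* with a margin $s>0$:
$$\tau(x)+\eta\in Z(x)\qquad\text{for a.e. }x\text{ and all }\eta\in\mathbb R^{d\times d}_{sym}\text{ with }|\eta|\le s.\tag{2.1}$$

The open sets $\Omega_1,\dots,\Omega_J\subseteq\Omega$ have overlap $\delta>0$:
$$\text{for every }x\in\Omega\text{ there is }j\text{ with }B(x,\delta)\cap\Omega\subseteq\Omega_j.\tag{2.2}$$
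In the discrete case they are interiors of unions of elements. They need not be connected, so $J$ may count colours. Let $V_j\subseteq V$ and $Y_j\subseteq Y$ consist of the functions that vanish a.e. outside $\Omega_j$, and put $X_j:=V_j\times Y_j$. Define
$$K_j:=\Big\{\Sigma\in Y:\ \Sigma\in Z\text{ a.e. in }\Omega_j,\ \int_\Omega(\Sigma-\tau)\cdot\epsilon(v)\,dx=0\ \ \forall v\in V_j\Big\},$$
and define $K$ likewise with $\Omega$ and $V$. These sets are closed and convex, and $\tau\in K\subseteq K_j$.

Given a history $\bar\Sigma\in Y$, an increment $w=(u,P)\in V\times Y$ produces the generalized stress
$$\Sigma(w):=\bar\Sigma+\mathbb C(\epsilon(u)-P).$$
The matrix component $p$ of $P$ is the plastic strain increment. In these variables, Problem (M) of [C] is the minimization of
$$f(w):=\tfrac12\|\Sigma(w)\|^2+\int_\Omega\varphi^*(P)\,dx-\int_\Omega\tau\cdot\epsilon(u)\,dx .$$
A *local solve* replaces $w$ by a minimizer of $f$ on $w+X_j$. A *sweep* does this for $j=1,\dots,J$ in turn. A *restart* sets $\bar\Sigma:=\Sigma(w)$ and then $w:=0$.

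**Algorithm 2.1.** *Let $\Sigma_0\in Y$. For $n=0,1,2,\dots$ carry out the following stage. Start from $\bar\Sigma:=\Sigma_n$ and $w:=0$, perform one or finitely many sweeps, and set $\Sigma_{n+1}:=\Sigma(w)$. Additional restarts are allowed after any local solve.*

*Remark 2.1.* In the discrete case the local minimizers exist. A local solve that directly follows a restart projects $\bar\Sigma$ onto $K_j$. Both facts are verified in §3. In the continuous case a minimizer may fail to exist. The algorithm is then run with a restart after every local solve, and that solve is defined as the projection. The theorems cover all these versions.

**Theorem 2.1.** *Assume (2.1) and (2.2), let $R\ge0$, and set $L:=\kappa+R/s$. Every $\Sigma\in Y$ with $\|\Sigma-\tau\|\le R$ satisfies*
$$\operatorname{dist}(\Sigma,K)\le\Gamma\max_j\operatorname{dist}(\Sigma,K_j),\qquad \Gamma:=C\,(1+\delta^{-d/2}L).\tag{2.3}$$
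*The constant $C$ depends only on $d$, $J$, $\mathbb A$ and, in the discrete case, the shape regularity.*

**Theorem 2.2.** *Assume (2.1), (2.2) and $\|\Sigma_0-\tau\|\le R$. Set $\gamma:=J\Gamma^2$, $q:=(\gamma/(1+\gamma))^{1/2}$ and $d_n:=\operatorname{dist}(\Sigma_n,K)$. The iterates of Algorithm 2.1 converge to some $\Sigma_\infty\in K$, and*
$$d_{n+1}\le q\,d_n,\qquad \|\Sigma_n-\Sigma_\infty\|\le2q^nd_0.\tag{2.4}$$
*In the discrete case, the plastic strains $p_n$ and displacements $u_n$ accumulated in $n$ stages converge too, with*
$$\|p_n-p_\infty\|_1\le 2(R/s)\,q^nd_0,\qquad \|\epsilon(u_n-u_\infty)\|_1\le2Lq^nd_0.\tag{2.5}$$

*Remark 2.2.* The yield law enters only through $s$. Consider perfect plasticity, isotropic hardening and kinematic hardening, given respectively by
$$|\operatorname{dev}\sigma|\le\sigma_y,\qquad |\operatorname{dev}\sigma|\le\sigma_y(1+H\alpha)\ \text{ with }\alpha\ge0,\qquad |\operatorname{dev}(\sigma-k\alpha)|\le\sigma_y.$$
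In each case (2.1) holds if $|\operatorname{dev}\tau|\le\sigma_y-s$, for all $H,k\ge0$. The yield stress may be any measurable function with this property.

## 3. Proof of the theorems

We write $a\lesssim b$ if $a\le Cb$ with a constant as in Theorem 2.1. Functions in $V$ are extended by zero. For $d=2$, Strauss's inequality [St] states that
$$\|u\|_2\lesssim\|\epsilon(u)\|_1\qquad(u\in H^1_0(\Omega)^2).\tag{3.1}$$
For $d=3$ it controls only the $L^{3/2}$ norm, and we need the following substitute.

**Lemma 3.1.** *For $d=3$, $u\in H_0^1(\Omega)^3$ and $i=1,2,3$,*
$$\int_{\mathbb R}\|u\|_{L^2(\{x_i=t\})}\,dt\le C\|\epsilon(u)\|_1$$
*with an absolute constant $C$.*

For the full gradient, this follows from the planar Sobolev inequality. That argument is unavailable here because Korn's inequality fails in $L^1$. Other refinements of Strauss's inequality are given in [SV, GRV]. As in [St, SV] we integrate along lines. We then average over all directions, using the energy identity familiar from Kaufman's proof of the projection theorem [K].

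*Proof.* By density and symmetry, let $u\in C_c^\infty(\mathbb R^3)^3$ and $i=3$. For $\xi\in S^2$ set $\mathcal X_\xi g(x):=\int_{\mathbb R}g(x+t\xi)\,dt$. The derivative of $u\cdot\xi$ in direction $\xi$ is $\xi\cdot\epsilon(u)\xi$. Hence
$$|u(x)|^{1/2}=c\int_{S^2}|u(x)\cdot\xi|^{1/2}d\xi\le c\int_{S^2}\big(\mathcal X_\xi|\epsilon(u)|(x)\big)^{1/2}d\xi .$$
Multiply by $0\le g\in C_c^\infty(\mathbb R^3)$, integrate first along the lines, and apply Cauchy's inequality. Since $\int_{\xi^\perp}\mathcal X_\xi|\epsilon(u)|=\|\epsilon(u)\|_1$, we obtain
$$\Big(\int|u|^{1/2}g\,dx\Big)^2\lesssim\|\epsilon(u)\|_1\int_{S^2}\int_{\xi^\perp}(\mathcal X_\xi g)^2=2\|\epsilon(u)\|_1\iint\frac{g(x)g(y)}{|x-y|^2}\,dx\,dy .$$
The last double integral is a constant multiple of $\int|\hat g(k)|^2|k|^{-1}dk$. Use $|k|\ge|(k_1,k_2)|$ and transform back. This bounds the integral by a multiple of
$$\int_{\mathbb R}\iint_{\mathbb R^2\times\mathbb R^2}\frac{g(x',t)g(y',t)}{|x'-y'|}\,dx'dy'\,dt\lesssim\int_{\mathbb R}\|g(\cdot,t)\|^2_{L^{4/3}(\mathbb R^2)}\,dt,$$
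where we used the planar Hardy–Littlewood–Sobolev inequality. By duality, the squared norm of $|u|^{1/2}$ in $L^2(\mathbb R;L^4(\mathbb R^2))$ is at most $C\|\epsilon(u)\|_1$. This is the assertion. □

Next we adapt a partition of unity to $u$. The idea of letting a cut-off function vary only on good sections is taken from [BS].

**Lemma 3.2.** *For every $u\in V$ there are $u_j\in V_j$ and measurable weights $\lambda_j\ge0$, piecewise constant in the discrete case, such that $\sum_ju_j=u$, $\sum_j\lambda_j=1$, $\lambda_j=0$ a.e. outside $\Omega_j$, and*
$$\|\epsilon(u_j)-\lambda_j\epsilon(u)\|_2\lesssim\delta^{-d/2}\|\epsilon(u)\|_1.\tag{3.2}$$

*Proof.* On $\mathbb R^d$ define
$$\chi_j:=\min\Big\{1,\frac4\delta\big(\operatorname{dist}(\cdot,\Omega\setminus\Omega_j)-\delta/2\big)^+\Big\},\qquad\theta_j^0:=\frac{\chi_j}{\max\{1,\sum_i\chi_i\}}.$$
Then $\operatorname{Lip}\theta_j^0\lesssim1/\delta$, and $\theta^0_j$ vanishes within distance $\delta/2$ of $\Omega\setminus\Omega_j$. By (2.2), $\sum_j\theta_j^0=1$ within distance $\delta/4$ of $\bar\Omega$.

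We shall choose a Lipschitz map $\Phi$ with $|\Phi(x)-x|\le\delta/4$ and set $\theta_j:=\theta_j^0\circ\Phi$. Then $\sum_j\theta_j=1$ on $\bar\Omega$ and $\theta_j=0$ on $\Omega\setminus\Omega_j$.

In the continuous case, take $u_j:=\theta_ju$ and $\lambda_j:=\theta_j$. The remainder $r_j:=\epsilon(u_j)-\lambda_j\epsilon(u)$ satisfies $|r_j|\le|u||\nabla\theta_j|$.

In the discrete case, let $u_j$ be the nodal interpolant of $\theta_ju$, and let $\lambda_j|_T$ be the value of $\theta_j$ at the barycentre of the element $T$. On $T$, the remainder is the strain of the interpolant of $(\theta_j-\lambda_j)u$. With $h_T:=\operatorname{diam}T$ and $M_T:=\max_T|u|$, this gives
$$|r_j|\lesssim h_T^{-1}M_T\operatorname{osc}_T\theta_j\qquad\text{on }T.\tag{3.3}$$

For $d=2$, take $\Phi:=\mathrm{id}$. In both cases $\|r_j\|_2\lesssim\delta^{-1}\|u\|_2$, so (3.1) proves (3.2).

Now let $d=3$. Given $0\le a_i\in L^1(\mathbb R)$, divide $\mathbb R$ into intervals $I$ of length $\ell:=\delta/8$. The set
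$$G_I:=\Big\{t\in I:\ a_i(t)\le\frac2\ell\int_Ia_i\Big\}$$
has measure at least $\ell/2$. Let $\Phi_i$ fix the endpoints of each $I$ and have derivative $(\ell/|G_I|)1_{G_I}$ on $I$. Then $\Phi(x):=(\Phi_1(x_1),\Phi_2(x_2),\Phi_3(x_3))$ moves points by at most $\sqrt3\,\ell\le\delta/4$, and
$$\int_{\mathbb R}a_i^2(\Phi_i')^2\,dt\le\frac8\ell\sum_I\Big(\int_Ia_i\Big)^2\lesssim\delta^{-1}\|a_i\|_1^2.$$
It therefore suffices to choose the $a_i$ so that
$$\|r_j\|_2^2\lesssim\delta^{-2}\sum_i\int_{\mathbb R}a_i^2(\Phi_i')^2\,dt,\qquad\|a_i\|_1\lesssim\|\epsilon(u)\|_1.\tag{3.4}$$
In the continuous case take $a_i(t):=\|u\|_{L^2(\{x_i=t\})}$. Then (3.4) follows from $|\partial_i\theta_j|\lesssim\delta^{-1}\Phi_i'(x_i)$ and Lemma 3.1.

In the discrete case, let $I_{T,i}$ be the range of $x_i$ on $T$ and take
$$a_i^2:=\sum_Th_T^2M_T^2\,1_{I_{T,i}}.$$
Cauchy's inequality gives $(\operatorname{osc}_T\theta_j)^2\lesssim\delta^{-2}h_T\sum_i\int_{I_{T,i}}(\Phi_i')^2$. Together with (3.3), this proves the first part of (3.4).

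For the second part, shrink $T$ by the factor $1/4$ towards a vertex at which $|u|=M_T$. On the smaller simplex, $|u|\ge M_T/2$. This simplex contains a ball of radius $\gtrsim h_T$. Let $I'_T\subset I_{T,i}$ be the middle half of the range of $x_i$ on that ball, and set $g_T:=(h_TM_T)^{1/2}1_{I_T'}$. Then
$$\sum_Tg_T(t)^4\lesssim\|u\|^2_{L^2(\{x_i=t\})},\qquad a_i^2\lesssim\sum_T(\mathcal Mg_T)^4,$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator on $\mathbb R$. By the Fefferman–Stein theorem [FS], $\mathcal M$ is bounded on $L^2(\mathbb R;\ell^4)$. Thus
$$\int a_i\lesssim\int\Big(\sum_T(\mathcal Mg_T)^4\Big)^{1/2}\lesssim\int\Big(\sum_Tg_T^4\Big)^{1/2}\lesssim\|\epsilon(u)\|_1,$$
again by Lemma 3.1. □

*Proof of Theorem 2.1.* We use a viscoplastic regularization. Let
$$\mathcal E:=\Big\{S\in Y:\ \int_\Omega(S-\tau)\cdot\epsilon(v)\,dx=0\ \ \forall v\in V\Big\}.$$
For $\mu>0$ let $S=S_\mu$ minimize $\|S-\Sigma\|^2+\mu^{-1}\|S-\pi S\|_2^2$ on $\mathcal E$. Put $D:=\Sigma-S$ and $P:=(S-\pi S)/\mu\in Y$. The space $\epsilon(V)$ is closed by Korn's inequality. Hence the optimality condition provides $u\in V$ with
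$$\mathbb AD=P-\epsilon(u).\tag{3.5}$$
By the definition of $P$, for a.e. $x$,
$$P(x)\cdot(z-S(x))\le0\qquad(z\in Z(x)).\tag{3.6}$$

Let $p$ be the matrix component of $P$. From (2.1) and (3.6) we get $s|p|\le P\cdot(S-\tau)$. Integration, (3.5) and $S\in\mathcal E$ yield
$$s\|p\|_1\le\langle D,S-\tau\rangle=\langle D,\Sigma-\tau\rangle-\|D\|^2\le R\|D\|.$$
The matrix component of (3.5) now shows that $\|\epsilon(u)\|_1\le L\|D\|$.

Apply Lemma 3.2 to $u$ and set
$$E_j:=\lambda_jP-\epsilon(u_j)=\lambda_j\mathbb AD+\big(\lambda_j\epsilon(u)-\epsilon(u_j)\big).$$
Then $\sum_jE_j=\mathbb AD$ and $\|E_j\|_2\lesssim(1+\delta^{-d/2}L)\|D\|$.

Let $z_j$ be the projection of $\Sigma$ onto $K_j$. Both $z_j$ and $S$ satisfy the equilibrium equation for the test function $u_j$. Also, $z_j\in Z$ a.e. where $\lambda_j>0$. So (3.6) gives $\int_\Omega E_j\cdot(z_j-S)\,dx\le0$, and
$$\|D\|^2=\sum_j\int_\Omega E_j\cdot(\Sigma-S)\,dx\le\sum_j\int_\Omega E_j\cdot(\Sigma-z_j)\,dx\le\Gamma\|D\|\max_j\|\Sigma-z_j\|.$$
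Thus $\|\Sigma-S_\mu\|$ is bounded by the right-hand side of (2.3), for every $\mu$.

Comparison with $\tau$ shows that $\|S_\mu-\pi S_\mu\|_2^2\le\mu R^2$. The functional $S\mapsto\|S-\pi S\|_2^2$ is convex and continuous, so a weak accumulation point of $S_\mu$ as $\mu\to0$ lies in $K$. Weak lower semicontinuity of the norm proves (2.3). □

**Lemma 3.3.** *Let $w^0=0$, and let $w^1,\dots,w^M$ be produced by consecutive local solves without a restart. Write $w^i=(u^i,P^i)$ and $S^i:=\Sigma(w^i)$. If the $i$-th solve uses $X_j$, then $S^i\in K_j$. For all $z\in K$,*
$$\|S^M-z\|^2+\sum_{i=1}^M\|S^i-S^{i-1}\|^2+2\int_\Omega\big(\varphi^*(P^M)-z\cdot P^M\big)dx\le\|S^0-z\|^2,\tag{3.7}$$
*and the integrand is non-negative.*

*Proof.* Variation of the displacement gives equilibrium with respect to $V_j$. Let $Q:=1_{\Omega_j}(S^i-\pi S^i)\in Y_j$, so that $\varphi^*(Q)=Q\cdot\pi S^i$. Since $\varphi^*$ is sublinear, for $t>0$ we have
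$$0\le f(w^i+(0,tQ))-f(w^i)\le-t\|Q\|_2^2+O(t^2).$$
Hence $Q=0$ and $S^i\in K_j$.

For $z\in K$, the equilibrium of $z$ gives
$$f(w)-f(0)=\tfrac12\|\Sigma(w)-z\|^2-\tfrac12\|S^0-z\|^2+\int_\Omega(\varphi^*(P)-z\cdot P)\,dx.\tag{3.8}$$
The integrand is non-negative because $z\in Z$ a.e. The functional $f-\frac12\|\Sigma(\cdot)\|^2$ is convex, and $w^i$ minimizes $f$ on the segment to $w^{i-1}$. Therefore
$$f(w^{i-1})-f(w^i)\ge\tfrac12\|S^i-S^{i-1}\|^2.$$
Sum over $i$ and insert (3.8). □

This also justifies Remark 2.1. For $z=\tau$, the integral in (3.8) is at least $s\|p\|_1$. So in the discrete case the lower semicontinuous functional $f$ is coercive. For $M=1$, the proof of (3.7) works for all $z\in K_j$, which identifies $S^1$ as the projection of $S^0$. Conversely, a projection onto $K_j$ always satisfies (3.7) with $M=1$ and the integral omitted.

*Proof of Theorem 2.2.* Let $D_n$ be the sum of the squared stress increments over all local solves of stage $n$. Adding (3.7) over the runs between restarts gives
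$$\|\Sigma_{n+1}-z\|^2+D_n\le\|\Sigma_n-z\|^2\qquad(z\in K).\tag{3.9}$$
The choice $z=\tau$ shows that $\|\Sigma_n-\tau\|\le R$ for all $n$. The projection $z_n$ of $\Sigma_n$ onto $K$ gives $D_n\le d_n^2-d_{n+1}^2$.

The last sweep of the stage visits every $K_j$, so $\operatorname{dist}(\Sigma_{n+1},K_j)^2\le JD_n$. Theorem 2.1 implies
$$d_{n+1}^2\le\gamma\,(d_n^2-d_{n+1}^2),$$
that is, $d_{n+1}\le qd_n$. By (3.9), all iterates after $\Sigma_n$ stay within distance $d_n$ of $z_n$, and hence within $2d_n$ of $\Sigma_n$. This proves convergence to a point of $K$, and (2.4).

In the discrete case, add (3.7) with $z=\tau$ over all runs from stage $n$ on. The $L^1$ norms of their plastic strain increments sum to at most
$$\frac1{2s}\big(\|\Sigma_n-\tau\|^2-\|\Sigma_\infty-\tau\|^2\big)\le\frac Rs\|\Sigma_n-\Sigma_\infty\|.$$
Together with $\epsilon(u_n)=p_n+\mathbb A(\sigma_n-\sigma_0)$, this proves (2.5). □

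## 4. Elastoplastic evolution

Restarts change the plastic path within a time step. We now show that the accumulated effect is controlled.

Let $\tau(t)$, $0\le t\le t_*$, satisfy (2.1) with a fixed margin $s$, and let $K(t)$ be the corresponding sets. Assume that $\tau(0)=0$ and that, for some $0\le g\in L^1(0,t_*)$,
$$\|\tau(t')-\tau(t)\|_\infty\le\int_t^{t'}g\qquad(t\le t').\tag{4.1}$$
Put $R:=\kappa\|g\|_1$ and take $L$ and $q$ from §2. We use the stress formulation of the Prandtl–Reuß problem (cf. [J]).

**Definition 4.1 (Problem (P)).** *Find an absolutely continuous $\Sigma:[0,t_*]\to Y$ with $\Sigma(0)=0$ and $\Sigma(t)\in K(t)$ such that, for a.e. $t$,*
$$\langle\dot\Sigma(t),z-\Sigma(t)\rangle\ge0\qquad(z\in K(t)).\tag{4.2}$$

In the discrete case, this is the evolution discretized in space only.

**Theorem 4.1.** *Under these assumptions and (2.2), Problem (P) has a unique solution. Let $0=t_0<\dots<t_N=t_*$ and $\Sigma^0:=0$. Compute $\Sigma^k$ from $\Sigma^{k-1}$ by one or more stages of Algorithm 2.1 with the load $\tau(t_k)$; a single sweep suffices. Then*
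$$\max_k\|\Sigma^k-\Sigma(t_k)\|^2\le\frac{1+q}{1-q}\,L^2\sum_{k=1}^N\Big(\int_{t_{k-1}}^{t_k}g\Big)^2.\tag{4.3}$$
*The sum tends to zero with the largest step $\Delta t$. It is at most $\Delta t\,\|g\|_2^2$ if $g\in L^2$.*

*Remark 4.1.* Solvability is classical. For $q=0$, (4.3) is the usual bound for backward Euler steps solved exactly, and the proof follows Moreau's analysis of that scheme [M]. Linear regularity is used in a similar way to control infeasible iterates in [N].

*Proof.* We first estimate the motion of $K(t)$. Let $S\in K(t)$ with $\|S-\tau(t)\|\le\rho$, and suppose $\eta:=\tau(t')-\tau(t)\ne0$. Set
$$\lambda:=\min\{1,\|\eta\|_\infty/s\},\qquad S':=\tau(t')+(1-\lambda)(S-\tau(t)).$$
This field is in equilibrium at time $t'$. If $\lambda=1$, it equals $\tau(t')$. Otherwise it equals $(1-\lambda)S+\lambda(\tau(t)+\eta/\lambda)$, which lies in $Z$ by (2.1). Hence
$$S'\in K(t'),\qquad\|S'-\tau(t')\|\le\rho,\qquad\|S'-S\|\le(\kappa+\rho/s)\Big|\int_t^{t'}g\Big|.\tag{4.4}$$
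For $\eta=0$ take $S'=S$.

Moreau's theorem [M] gives an absolutely continuous solution of (4.2) for non-empty closed convex sets that move absolutely continuously in the Hausdorff distance. By (4.4), it applies to $K(t)\cap\{\|S-\tau(t)\|\le R+1\}$. Testing with $z=\tau(t)$ gives
$$\tfrac12\tfrac d{dt}\|\Sigma-\tau\|^2\le\kappa g\,\|\Sigma-\tau\|,$$
and so $\|\Sigma(t)-\tau(t)\|\le R$. The extra constraint is therefore inactive, and $\Sigma$ solves (P). Uniqueness follows by testing two solutions with each other.

Inequality (4.2) implies
$$\langle-\dot\Sigma(t),S-\Sigma(t)\rangle\le\|\dot\Sigma(t)\|\operatorname{dist}(S,K(t))\qquad(S\in Y).\tag{4.5}$$
Take $S=\Sigma(t-h)$, use (4.4), divide by $h$, and let $h\downarrow0$. This gives $\|\dot\Sigma\|\le Lg$ a.e.

Now set
$$a_k:=L\int_{t_{k-1}}^{t_k}g,\qquad b_k:=\operatorname{dist}(\Sigma^k,K(t_k)),\qquad e_k:=\|\Sigma^k-\Sigma(t_k)\|.$$
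By (3.9) and induction,
$$\|\Sigma^k-\tau(t_k)\|\le\|\Sigma^{k-1}-\tau(t_k)\|\le\kappa\int_0^{t_k}g\le R.$$
The projection of $\Sigma^{k-1}$ onto $K(t_{k-1})$ is also within distance $R$ of $\tau(t_{k-1})$. Applying (4.4) to it gives
$$\operatorname{dist}(\Sigma^{k-1},K(t))\le b_{k-1}+L\int_{t_{k-1}}^tg\qquad(t_{k-1}\le t\le t_k).\tag{4.6}$$
Theorem 2.2 yields $b_k\le q(b_{k-1}+a_k)$. Since $b_0=0$, it follows that $\|b\|_{\ell^2}\le\frac q{1-q}\|a\|_{\ell^2}$.

By (4.5) and (4.6), on $(t_{k-1},t_k)$ we have
$$\frac d{dt}\|\Sigma^{k-1}-\Sigma(t)\|^2\le2Lg(t)\Big(b_{k-1}+L\int_{t_{k-1}}^tg\Big).$$
Integrate, and use (3.9) with $z=\Sigma(t_k)$:
$$e_k^2\le\|\Sigma^{k-1}-\Sigma(t_k)\|^2\le e_{k-1}^2+2a_kb_{k-1}+a_k^2.$$
Summation and Cauchy's inequality give $e_k^2\le\big(1+\frac{2q}{1-q}\big)\|a\|_{\ell^2}^2$, which is (4.3). □

## 5. Examples in perfect plasticity

All examples concern the continuous case and the von Mises condition $|\operatorname{dev}\sigma|\le\sigma_y(x)$. In each family, $\sigma_y$ stays between two positive constants, and $R$ and $s$ are fixed.

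### 5.1. Non-overlapping plastic strains

Let the $j$-th local problem have an arbitrary displacement space $V_j\subseteq V$ and plastic strains supported in a set $\omega_j$. The yield condition in $K_j$ is then imposed on $\omega_j$.

Suppose that, in suitable coordinates, $\Omega$ contains the cube $Q=(-1,1)^d$, with halves $Q^\pm:=Q\cap\{\pm x_2>0\}$. Suppose also that, for each $j$, either $\omega_j$ misses one of the halves or all functions in $V_j$ vanish on $Q$. This covers [C, §§5.1–5.2], and [C, §5.3] whenever two of the disjoint sets $\omega_j$ share part of a face. Coarse displacement spaces are included.

**Proposition 5.1.** *There are $c,C>0$ such that, for every small $\ell>0$, some yield stress $c\le\sigma_y\le C$ and some stress $|\sigma_0|\le C$ satisfy, with $\tau=0$,*
$$\operatorname{dist}(\sigma_0,K)\ge c,\qquad\max_j\operatorname{dist}(\sigma_0,K_j)\le C\sqrt\ell.$$
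*After $n$ sweeps with a restart after each local solve, the distance to $K$ is at least $c-CJn\sqrt\ell$.*

*Proof.* Consider the wavy layer
$$W:=\{x\in\tfrac12Q:\ |x_2-2\ell\sin(x_1/\ell)|<\ell\}.$$
Choose $\zeta\in C_c^\infty(Q)$ equal to one on $\frac12Q$, and $\rho\in C_c^\infty(\mathbb R)$ equal to one on $[-3,3]$. Choose smooth $2\pi$-periodic functions $\beta_\pm$ with $\beta_\pm'(y)=-1$ wherever $\pm\sin y\ge-1/2$. Set
$$F_\pm:=x_1x_2+\ell x_2\,\beta_\pm(x_1/\ell)\,\rho(x_2/\ell)\,\zeta(x).$$
Let $\sigma_\pm$ have the entries $\sigma_{11}=-\partial_2^2F_\pm$, $\sigma_{22}=-\partial_1^2F_\pm$ and $\sigma_{12}=\sigma_{21}=\partial_1\partial_2F_\pm$, and no others.

These fields are divergence free and bounded by some $M$ independent of $\ell$. They differ from $S_0:=e_1\otimes e_2+e_2\otimes e_1$ only on a subset of $Q$ of measure $O(\ell)$. On $W\cap Q^\pm$, the function $F_\pm$ is locally a multiple of $x_2$, so $\sigma_\pm=0$ there.

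Let $\sigma_y:=\eta$ on $W$ and $\sigma_y:=M$ elsewhere, with $\eta\in(0,M]$ to be fixed. Define $\sigma_0:=\sigma_\pm$ for $\pm x_2>0$. By the hypothesis, each $K_j$ contains one of $\sigma_+$, $\sigma_-$, $\sigma_0$. This proves the upper bound.

For the lower bound, take a smooth $\chi$ that vanishes on $(-\infty,-1]$ and equals one on $[1,\infty)$. Take $\vartheta\in C_c^\infty(\frac12Q)$ with $\int_{\{x_2=0\}}\vartheta=1$. Put
$$\Psi:=x_2\,\vartheta(x)\,\chi\big(x_2/\ell-2\sin(x_1/\ell)\big),\qquad v:=\partial_2\Psi\,e_1-\partial_1\Psi\,e_2.$$
Then $\operatorname{div}v=0$. On $W$ we have $|x_2|\le3\ell$, hence $|\epsilon(v)|=O(1/\ell)$ and $\int_W|\epsilon(v)|\le C_1$. Every $\sigma\in K$ is orthogonal to $\epsilon(v)$. So the field $E_\ell:=1_{\Omega\setminus W}\,\epsilon(v)$ satisfies
$$\Big|\int_\Omega\sigma\cdot E_\ell\,dx\Big|=\Big|\int_W\operatorname{dev}\sigma\cdot\epsilon(v)\,dx\Big|\le C_1\eta.$$
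The fields $E_\ell$ are uniformly bounded, and as $\ell\to0$,
$$\int_\Omega\sigma_0\cdot E_\ell\,dx\to\int_{Q^+}(\partial_2^2-\partial_1^2)(x_2\vartheta)\,dx=-1.$$
Fixing $\eta\le1/(2C_1)$ proves the lower bound.

Finally, projections are non-expansive. Each one therefore increases the distance of the iterate from $\sigma_0$ by at most $C\sqrt\ell$. □

### 5.2. Overlap without restarts

Let $d=2$, $\mathbb A=\mathrm{Id}$ and $r=|x|$. Take
$$\Omega=\{1<r<4\},\qquad\Omega_1=\{1<r<3\},\qquad\Omega_2=\{2<r<4\}.$$
The shear field $G:=r^{-2}(e_r\otimes e_\phi+e_\phi\otimes e_r)/\sqrt2$ is trace free and divergence free. Write $[c_1,c_2,c_3]$ for the field equal to $c_iG$ on the ring $i<r<i+1$, and let $\nu_i$ be the integral of $|G|^2$ over that ring.

We have $\epsilon(r\,a(r)e_\phi)=r^3a'(r)\,G/\sqrt2$. Hence $[c_1,c_2,c_3]\in\epsilon(V)$ if $\sum c_i\nu_i=0$. Such a field lies in $\epsilon(V_j)$ if it also vanishes outside $\Omega_j$.

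Let $\tau=0$ and $\bar\Sigma=[2,2,2]$. For $0<\eta\le1/2$, let $\sigma_y/|G|$ equal $1$, $3$ and $1-\eta$ on the three rings. Without restarts, the following is a run of exact local solves for $1\le n\le1/\eta$. In sweep $n$, the first solve makes the stress $G$ on $\Omega_1$, and the second makes it $(1-\eta)G$ on $\Omega_2$. The plastic strain after the sweep is $[y_n,0,z_n]$, where
$$y_n\nu_1=\nu_1+\nu_2-(n-1)\eta\nu_2,\qquad z_n\nu_3=(1+\eta)\nu_3+n\eta\nu_2.$$
Indeed, each increment of $\sigma+p$ lies in the appropriate $\epsilon(V_j)$, and the stress is in equilibrium on $\Omega_j$. The normality law holds because $y_n,z_n\ge0$. These conditions imply minimality.

The stress after each of these sweeps is the same field $[1,1-\eta,1-\eta]$. Testing with $[1/\nu_1,-1/\nu_2,0]\in\epsilon(V)$ shows that its distance to $K$ is at least $c\eta$. With $\eta=1/n$, this excludes any uniform bound $Cq^n$, $q<1$. The effect resembles the stalling of Dykstra's algorithm [BBHK].

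### 5.3. The order in time

For $g\in L^2$, no method that uses the load only at the nodes of a uniform grid has a uniform order above $1/2$.

On the same annulus, put $\theta:=(\nu_2+\nu_3)/(\nu_1+\nu_2+\nu_3)$. Let $\sigma_y/|G|$ equal $1$ on the first ring and $2+2/\theta$ on the others. The loads
$$\tau(t):=-\theta^{-1}\lambda(t)\,[0,1,1],\qquad 0\le\lambda\le2,\quad\lambda(0)=0,$$
are uniformly safe. With $y(t):=\max_{t'\le t}(\lambda(t')-1)^+$, the solution of (P) is
$$\Sigma=\tau+(\lambda-y)G.$$
Indeed, $p:=[y/(1-\theta),0,0]$ satisfies $\Sigma+p\in\epsilon(V)$, and $y$ increases only when $\lambda-y=1$.

On $[0,2]$ with $\Delta t\le1$, compare $\lambda=\min\{t,1\}$ with the same function plus a hat of height $\sqrt{\Delta t}$ in the last step. The two loads agree at all nodes, and their rates are bounded in $L^2$. Their final stresses differ by $\sqrt{\Delta t}\,G$.

### 5.4. Remarks

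The non-overlapping decompositions of [C] allow cheaper local problems, some of them linear or pointwise. Proposition 5.1 shows that restarts do not make them uniformly convergent in perfect plasticity. The method studied here instead requires exact elastoplastic solves on the subdomains.

No coarse space is used, and the bound for $q$ deteriorates as $\delta\to0$ or $s\to0$. Theorem 4.1 does not estimate the spatial discretization error. We also do not know whether one sweep per step retains the first-order accuracy that backward Euler has under stronger regularity assumptions.
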